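# NATURALLY SUBMODULAR GRAPHS: A SHORT PROOF OF THE HERER–PENN THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Herer and Penn showed that a finite simple connected graph has submodular Steiner tour lengths, for all nonnegative edge weights and all warehouses, exactly when it is built by 1-sums from outerplanar graphs and copies of $K_4$. They also gave two further equivalent conditions. We give a short, self-contained proof of all the equivalences. The main step is an analogue of Cauchy's perimeter formula. On such a graph with $n$ vertices, the optimal length of a closed walk through a nonempty vertex set is half the sum of the widths of that set under $n$ explicit functions. The formula follows from one telescoping sum.

*2020 Mathematics Subject Classification.* 05C38, 05C75, 90C27.

*Key words and phrases.* Steiner tour, submodularity, outerplanar graph, Kalmanson inequality.

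We consider when the cost of serving a set of customers by one round trip is a submodular function of that set. Let $G=(V,E)$ be a finite simple connected graph, let $w:E\to\mathbb R^+$ assign nonnegative weights to its edges, and fix a vertex $r$, the *central warehouse*. For $S\subseteq V$, let $T(S)$ be the least length of a closed walk through all vertices of $S\cup\{r\}$. Such a walk is a *Steiner tour*; it may repeat vertices and edges. The function $T$ is *submodular* if
$$T(S\cup L\cup M)-T(S\cup L)\le T(S\cup M)-T(S)$$
whenever $S,L,M\subseteq V$ are disjoint. We call $G$ *naturally submodular* if this holds for every $w$ and every $r$. We say that $T$ fits the *family model* if there are numbers $F(A)\ge0$, for $A\subseteq V$, such that
$$T(S)=\sum\{F(A): A\cap S\ne\emptyset\}\qquad\text{for all }S\subseteq V.$$

Herer and Penn [HP95] characterized the naturally submodular graphs; their result is Theorem 1 below. See [GGZ00] for digraphs and [P19] for several warehouses. The proof in [HP95] obtains the structure of the graph through minimal vertex cuts, Kuratowski's theorem and an extremal planar embedding. It then uncrosses tours and joins them across 1-sums, and it takes the identity behind the family model from work of Herer and Roundy.

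The closest other work concerns metrics that satisfy Kalmanson's four-point inequalities with respect to a circular order. For these metrics the circular order is an optimal tour [K75], and it stays optimal on every subset [DRW98]. Okamoto [O04] proved that their tour lengths are submodular. They are also nonnegative combinations of the cut metrics of circular arcs [CFT96, CF98]; see [T11] for another proof. The family model can be derived from this decomposition, whose coefficients are second differences of the distance, one for each arc.

The proof given here uses none of these theorems. It works with $n$ first differences of the distance, and one telescoping sum yields both the optimal tour and a formula for its length (Lemma 4). The family model is then read off the formula. No tour is uncrossed or assembled from pieces, and a single drawing of $G$ handles the outerplanar parts, the copies of $K_4$ and the 1-sums together.

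Several ingredients are borrowed. Lemma 1 uses the same test sets as [HP95]. Lemma 2 is a classical fact, proved by a standard longest-cycle argument. The exchange of crossing paths in Lemma 3 is the usual way to obtain Kalmanson's inequalities. Differences of distances to consecutive boundary vertices appear in the work of Li and Parter [LP19] on planar metrics. Lemma 4 is modelled on Cauchy's formula for the perimeter of a convex set in terms of its widths, and the related Crofton formula is the idea behind [CF98]. We know of no earlier statement of Lemma 4.

We write $d$ for the shortest-path distance under $w$. A path is *nontrivial* if it has an interior vertex. A *1-sum* of two disjoint graphs is formed by identifying a vertex of one with a vertex of the other. A *circular drawing* places the vertices at distinct points of a circle and draws the edges as chords. Two edges *cross* if their chords meet inside the circle. We use the definition of outerplanarity in its familiar equivalent form: a graph is *outerplanar* if it has a circular drawing without crossings [BK79]. The only other fact about the plane that we need is that two curves in a disc must meet if their ends alternate on the boundary.

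## 1. PROOF OF THE CHARACTERIZATION

**Theorem 1** (Herer and Penn [HP95]). *For a finite simple connected graph $G$, the following are equivalent.*

**submodularity:** *$G$ is naturally submodular.*

**path:** *No two distinct vertices of $G$ are joined by three internally vertex disjoint nontrivial paths.*

**decomposition:** *$G$ can be built by 1-sums from outerplanar graphs and copies of $K_4$.*

**family:** *For every nonnegative weight function and every central warehouse, $T$ fits the family model.*

The lemmas below establish the implications in the order listed.

**Lemma 1.** *If $G$ satisfies the **submodularity** condition, then it satisfies the **path** condition.*

*Proof.* Suppose that three internally disjoint paths join $s$ to $t$ and have interior vertices $a$, $b$, $c$, respectively. These vertices split the paths into six segments. Choose positive weights so that each segment has length $1$ and every edge outside the three paths has weight $2$. Then $d(s,t)=2$, and any two of $s,t,a,b,c$ are at distance at least $1$. With the warehouse at $t$, we therefore have $T(\{s,a\})\ge4$ and $T(\{s,a,b,c\})\ge5$. Any two of the three paths form a cycle of length $4$, so $T(\{s,a,b\})\le4$ and $T(\{s,a,c\})\le 4$. Hence
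$$T(\{s,a,b,c\})-T(\{s,a,b\})\ \ge\ 1\ >\ 0\ \ge\ T(\{s,a,c\})-T(\{s,a\}),$$
and $T$ is not submodular. $\square$

**Lemma 2.** *If $G$ satisfies the **path** condition, then it satisfies the **decomposition** condition.*

*Proof.* We use induction on $|V|$. Graphs with at most two vertices are outerplanar. A graph with a cut vertex is a 1-sum of two smaller connected subgraphs, and both inherit the path condition. So assume that $G$ is 2-connected, and let $C$ be a longest cycle.

Suppose that $C$ misses a vertex. A component of $G-V(C)$ has two distinct neighbors $u,v$ on $C$, so some nontrivial $u$–$v$ path has its interior outside $C$. If $uv$ is an edge of $C$, replacing it by this path gives a longer cycle. If not, this path and the two $u$–$v$ arcs of $C$ violate the path condition. Thus $C$ contains every vertex.

Draw $G$ on a circle in the order of $C$. If no edges cross, $G$ is outerplanar. Otherwise let $ac$ and $be$ be crossing edges, with $a,b,c,e$ in circular order. They divide $C$ into four arcs, and there are three internally disjoint $a$–$b$ paths:

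- the arc from $a$ to $b$;
- the edge $ac$ followed by the arc from $c$ back to $b$;
- the arc from $a$ back to $e$ followed by the edge $eb$.

The last two are nontrivial, so the first is a single edge. By symmetry all four arcs are single edges, and $G=K_4$. $\square$

**Definition.** Let $v_1,\dots,v_n$ be a circular order of $V$, with indices modulo $n$, and put
$$f_i(x)=d(v_i,x)-d(v_{i+1},x).$$
The order is *monotone* if each $f_i$ is nonincreasing along the list $v_{i+1},v_{i+2},\dots,v_{i+n}$. The *$i$th width* of a nonempty set $X\subseteq V$ is
$$W_i(X)=\max_{x\in X}f_i(x)-\min_{x\in X}f_i(x).$$

**Lemma 3.** *If $G$ satisfies the **decomposition** condition, then for every nonnegative weight function it has a monotone order.*

*Proof.* We first find a circular drawing with the following property.

$(*)$ *Any two crossing edges form a heaviest perfect matching of a $K_4$ subgraph.*

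An outerplanar graph can be drawn with no crossings. For $K_4$, put a heaviest of its three perfect matchings on the diagonals. For a 1-sum at $z$ of graphs drawn in the orders $z,a_1,\dots,a_k$ and $z,b_1,\dots,b_m$, use the order $z,a_1,\dots,a_k,b_1,\dots,b_m$. The two graphs then lie on arcs that share only $z$, so no new crossing arises. By induction, $G$ has a drawing satisfying $(*)$. Let $v_1,\dots,v_n$ be its order.

Let $x$ precede $y$ in the list $v_{i+1},\dots,v_{i+n}$. Take shortest paths $P$ from $v_i$ to $x$ and $Q$ from $v_{i+1}$ to $y$. If they share a vertex, exchange their tails there. If they do not, then $v_i,v_{i+1},x,y$ are distinct and in circular order, so an edge $pp'$ of $P$ crosses an edge $qq'$ of $Q$, both named in the direction of travel. In that case exchange the tails by using $pq'$ and $qp'$ in place of $pp'$ and $qq'$. By $(*)$, the new edges exist and their total weight is no larger.

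Either way we obtain walks from $v_i$ to $y$ and from $v_{i+1}$ to $x$ which show that
$$d(v_i,y)+d(v_{i+1},x)\le d(v_i,x)+d(v_{i+1},y).$$
This says that $f_i(y)\le f_i(x)$. $\square$

**Lemma 4.** *Given a monotone order, the least length of a closed walk through a nonempty set $X\subseteq V$ is $\frac12\sum_{i=1}^n W_i(X)$.*

*Proof.* For $|X|=1$ both quantities are zero, so let $|X|\ge2$. Visit the vertices of $X$ in circular order, joining consecutive ones by shortest paths, and let $\ell(X)$ be the length of this closed walk.

Consider one leg, from $p=v_j$ to the next vertex $q=v_k$ of $X$, where $j<k<j+n$. For $j\le i<k$, the list $v_{i+1},\dots,v_{i+n}$ meets $X$ first at $q$ and last at $p$. By monotonicity, $W_i(X)=f_i(q)-f_i(p)$. The sum $\sum_{i=j}^{k-1}f_i(x)$ telescopes to $d(p,x)-d(q,x)$, so
$$\sum_{i=j}^{k-1}W_i(X)=2d(p,q).$$
Each index modulo $n$ belongs to exactly one leg. Adding over the legs gives
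$$\sum_{i=1}^n W_i(X)=2\ell(X).\tag{1}$$

It remains to show that no closed walk through $X$ is shorter than $\ell(X)$. For a set of two vertices $x,y$, identity (1) reads
$$\sum_{i=1}^n|f_i(x)-f_i(y)|=4d(x,y).\tag{2}$$
Let $x_0,x_1,\dots,x_m=x_0$ be any closed walk through $X$. Along it, $f_i$ passes from $\min_X f_i$ to $\max_X f_i$ and back, so its total variation is at least $2W_i(X)$. By (2) and (1),
$$4\sum_{h=1}^m d(x_{h-1},x_h)=\sum_{i=1}^n\sum_{h=1}^m|f_i(x_{h-1})-f_i(x_h)|\ \ge\ 2\sum_{i=1}^nW_i(X)=4\ell(X).$$
Since $w(x_{h-1}x_h)\ge d(x_{h-1},x_h)$, the walk has length at least $\ell(X)$. $\square$

**Lemma 5.** *Given a monotone order, $T$ fits the family model for every central warehouse $r$.*

*Proof.* By Lemma 4,
$$T(S)=\tfrac12\sum_{i=1}^nW_i(S\cup\{r\}).$$
Call an interval between two consecutive distinct values of $f_i$ a *gap* of $f_i$. Label each gap by the set $A$ of vertices $v$ for which $f_i(v)$ and $f_i(r)$ lie on opposite sides of it. Then $W_i(S\cup\{r\})$ is the total length of the gaps of $f_i$ whose labels meet $S$. So we may take $F(A)$ to be half the total length of the gaps labelled $A$, over all $i$. $\square$

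*Proof of Theorem 1.* Lemmas 1 and 2 lead from submodularity to the decomposition, and Lemmas 3 and 5 lead from the decomposition to the family condition. Finally, if $T$ fits the family model, then
$$T(S\cup M)-T(S)=\sum\{F(A):A\cap M\ne\emptyset,\ A\cap S=\emptyset\}.$$
Enlarging $S$ to $S\cup L$ only removes nonnegative terms from this sum, so $T$ is submodular. $\square$

The proof of Lemma 4 also recovers the fixed order property of [HP95]. On a naturally submodular graph with given weights, one circular order yields an optimal tour for every set and every warehouse. The two linear-time results of [HP95] are deduced there from the decomposition condition and earlier algorithms, and we do not reprove them.

## REFERENCES

- [BK79] F. Bernhart and P. C. Kainen, *The book thickness of a graph*, J. Combin. Theory Ser. B **27** (1979), 320–331.
- [CF98] V. Chepoi and B. Fichet, *A note on circular decomposable metrics*, Geom. Dedicata **69** (1998), 237–240.
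- [CFT96] G. Christopher, M. Farach, and M. Trick, *The structure of circular decomposable metrics*, Algorithms, ESA '96, Lecture Notes in Comput. Sci., vol. 1136, Springer, 1996, pp. 486–500.
- [DRW98] V. G. Deineko, R. Rudolf, and G. J. Woeginger, *Sometimes travelling is easy: the master tour problem*, SIAM J. Discrete Math. **11** (1998), 81–93.
- [GGZ00] D. Granot, F. Granot, and W. R. Zhu, *Naturally submodular digraphs and forbidden digraph configurations*, Discrete Appl. Math. **100** (2000), 67–84.
- [HP95] Y. T. Herer and M. Penn, *Characterizations of natural submodular graphs: a polynomially solvable class of the TSP*, Proc. Amer. Math. Soc. **123** (1995), 673–679.
- [K75] K. Kalmanson, *Edgeconvex circuits and the traveling salesman problem*, Canad. J. Math. **27** (1975), 1000–1010.
- [LP19] J. Li and M. Parter, *Planar diameter via metric compression*, Proc. 51st ACM Symposium on Theory of Computing, 2019; arXiv:1912.11491.
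- [O04] Y. Okamoto, *Traveling salesman games with the Monge property*, Discrete Appl. Math. **138** (2004), 349–369.
- [P19] T. T. Platz, *On the submodularity of multi-depot traveling salesman games*, Discrete Appl. Math. **255** (2019), 75–85.
- [T11] J. Terhorst, *The Kalmanson complex*, arXiv:1102.3177, 2011.
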